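# A Sharp Uniqueness Threshold for the Continuation Approach to Separable Resource Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract** The continuation approach of Dreves embeds a quasi-variational inequality with constraint map $K(x)$ in a family QVI($t$) with constraint maps $K(tx)$. We determine how far uniqueness reaches along this family for a class of generalized Nash games. Each of $N$ players controls one variable and has a strictly convex cost, with a positive minimizer, that depends on this variable only. The players share a compact, convex, down-closed subset of the nonnegative orthant with nonempty interior. For $t<1$, QVI($t$) has a unique solution for all such games if and only if $t\le\lfloor N^2/4\rfloor^{-1/2}$. Beyond this value we characterize the largest possible dimension of the solution set by a matrix rank problem. It is less than $(Nt)^2/4$, and the constant $1/4$ is optimal. For polytopes and $t=\tau/N$, deciding uniqueness is coNP-hard if $\tau>2$, and computing an exact solution is PPAD-hard if $\tau>3$. As an application, $2/3$ is the largest common discount factor for which unanimity bargaining with equally likely proposers has a unique stationary no-delay equilibrium on all such sets and for all $N$.

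**Keywords** Quasi-variational inequalities · Shared constraints · Uniqueness · Continuation · Projection constants · Bargaining

**Mathematics Subject Classification (2020)** 49J40 · 90C33 · 91A10 · 91B26

## 1 Introduction

Let $N\ge2$ players choose real numbers $x_1,\dots,x_N$ under a shared constraint $x\in C$, and let $F_\nu$ be the marginal cost of player $\nu$. With
$$K(x):=\prod_{\nu=1}^N\{y_\nu\in\mathbb R\mid (y_\nu,x_{-\nu})\in C\},$$
we study for $t\in[0,1]$ the quasi-variational inequality QVI($t$): find $x\in K(tx)$ such that
$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in K(tx).\tag{1}$$
Its solution set is denoted by $S(t)$. QVI(0) is a variational inequality, while QVI(1) is a jointly convex generalized Nash equilibrium problem, which usually has a continuum of solutions [9].

The family (1) is the one introduced by Dreves [5], with reference point $c=0$. He points out that the constraints are no longer shared when $t<1$, and he suggests selecting an equilibrium by following the unique solutions of these perturbed problems. This raises the question of the present paper: *up to which $t$ does the perturbation alone guarantee uniqueness, whatever the shared constraint is, and how does the continuum return afterwards?*

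The available theorems do not answer this. The results of [16, 17] need the projection onto $K(tx)$ to be a contraction in $x$, and the refinements in [20] concern moving sets. The following example shows the limits of the contraction approach.

*Example 1* Let $F(x)=x-\mathbf 1$ and $C=\{y\ge0\mid\sum_\nu y_\nu\le1\}$. Then $S(1)$ is a simplex of dimension $N-1$, whereas for $t<1$ the only solution is $\mathbf 1/(1+(N-1)t)$. The upper bounds of the box $K(tx)$ are $1-t\sum_{\mu\ne\nu}x_\mu$, so the Lipschitz constant of the projection is at least $(N-1)t$. If we replace $y_1$ by $y_1/R$ in the constraint, it is at least $Rt$. Thus no $t>0$ gives a contraction for all $C$.

The results of [5] rest instead on a constraint qualification and on nonsingularity at all KKT points; see also [6]. For linear constraints $Ax\le b$, the criterion in [5, Corollary 1] asks that $B=AQ^{-1}E^\top$ be positive semidefinite, where $Q$ is the Jacobian of $F$ and $E$ is the block diagonal part of $A$. This cannot hold if the feasible set is nonempty and bounded and two players share a constraint involving their variables. Indeed, let $i,j$ be the two equal rows and $v=e_i-e_j$. Then $B^\top v=0$, and semidefiniteness forces $Bv=0$. Since $A$ is injective, we get $E^\top v=0$, which is false.

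We answer the question for the following class. Example 2 will show that there is no positive threshold if coupled costs, sets that are not down-closed, or several variables per player are admitted.

**Assumption 1**

(a) *$C\subseteq\mathbb R^N_+$ is compact and convex and contains a positive vector. It is down-closed, i.e., $0\le z\le y\in C$ implies $z\in C$.*

(b) *$F(x)=(F_1(x_1),\dots,F_N(x_N))$, where each $F_\nu$ is continuous and strictly increasing and has a zero $d_\nu>0$.*

We call such a pair $(C,F)$ a *game*, and a *polyhedral game* if $C$ is a polytope and $F(x)=x-\mathbf 1$. One may think of users with demands $d_\nu$ who compete for any number of resources. The threshold turns out to be
$$t_N:=\lfloor N^2/4\rfloor^{-1/2},$$
which is $2/N$ for even $N$. No smoothness of $C$ and no linear independence of constraints is needed.

The main observation is that for $t<1$ a resource restricts only its largest users. This limits the relative influence of one player on another to $t$, independently of $C$. A largest-user condition also defines the bottleneck max fair allocations of Bonald and Roberts [1], who give an example with a continuum of such allocations. Conversely, we show that every matrix of nonnegative influences smaller than $t$ occurs in some game. This reduces our question to an extremal problem for matrices, to which results on projection constants and graph eigenvalues [3, 4, 18] apply.

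Problem (1) also turns out to describe the stationary equilibria of unanimity bargaining with random proposers [2, 10]. There, uniqueness is known for two players, under a contraction condition [14], and for classes of games with transferable utility [7, 8]. Herings and Predtetchinski [11] show by an example that it can fail for nonsmooth sets. As far as we know, the range of discount factors with uniqueness for all sets has not been determined before.

We write $\mathbf 1$ for the vector of ones, $e_\nu$ for the unit vectors and $\|\cdot\|$ for the Euclidean and the spectral norm. Maxima, logarithms and exponentials of vectors are taken componentwise. By $\mathcal M(t)$ and $\mathcal M^\circ(t)$ we denote the sets of $N\times N$ matrices with unit diagonal and off-diagonal entries in $[0,t]$ and $[0,t)$, respectively.

Section 2 establishes the threshold. Section 3 treats the dimension of $S(t)$ beyond it, and Section 4 the computational complexity. Section 5 contains the application to bargaining, and Section 6 concludes.

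## 2 Uniqueness up to a Sharp Threshold

The set $D:=\{y\in C\mid y\le d\}$ again satisfies Assumption 1(a). We fix a compact set $\mathcal A\subseteq\mathbb R^N_+$ with
$$D=\{y\ge0\mid\langle a,y\rangle\le1\ \ \forall a\in\mathcal A\}.$$
Such a set exists by separation, since down-closedness allows us to replace a separating vector by its positive part. Let $p^\nu(x):=(x_\nu,tx_{-\nu})$, so that
$$\langle a,p^\nu(x)\rangle=t\langle a,x\rangle+(1-t)a_\nu x_\nu.\tag{2}$$

**Lemma 1** *Let Assumption 1 hold and $t\in[0,1)$. Then $x\in S(t)$ if and only if $x\ge0$ and*
$$\max_{a\in\mathcal A}\,\langle a,p^\nu(x)\rangle=1\qquad\forall\nu.\tag{3}$$
*In this case every maximizer $a$ for the index $\nu$ satisfies*
$$a_\nu x_\nu>0\qquad\text{and}\qquad a_\mu x_\mu\le a_\nu x_\nu\quad\forall\mu.\tag{4}$$

*Proof* We have $x\in K(tx)$ if and only if all $p^\nu(x)$ lie in $C$. Then $K(tx)$ is a box $\prod_\nu[0,c_\nu]$, and (1) means $x_\nu=\min\{d_\nu,c_\nu\}$ for all $\nu$. Hence $x\in S(t)$ is equivalent to
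$$x_\nu=\max\{s\mid(s,tx_{-\nu})\in D\}\qquad\forall\nu.\tag{5}$$
This implies (3), because otherwise some $x_\nu$ could be increased.

Now let $x\ge0$ satisfy (3), and let $a$ be a maximizer for $\nu$. By (2), the inequality $\langle a,p^\mu(x)\rangle\le1=\langle a,p^\nu(x)\rangle$ gives $a_\mu x_\mu\le a_\nu x_\nu$. Consequently $1\le(1+(N-1)t)a_\nu x_\nu$, which proves (4). Since $a_\nu>0$, we also get (5). □

Inequality (4) is only available at solutions. To obtain a global estimate, we let each player count the consumption of a rival only up to her own. This truncation is borrowed from serial cost sharing [15]. For $x>0$ and $s>0$ put
$$G_\nu(s,x):=\max_{a\in\mathcal A}\Big(a_\nu s+t\sum_{\mu\ne\nu}\min\{a_\mu x_\mu,a_\nu s\}\Big).$$
This value lies between $\bar a_\nu s$ and $N\bar a_\nu s$, where $\bar a_\nu:=\max_{a\in\mathcal A}a_\nu>0$. Every maximizer has $a_\nu>0$, so the continuous function $G_\nu(\cdot,x)$ is strictly increasing. Let $T_\nu(x)\in[1/(N\bar a_\nu),1/\bar a_\nu]$ be the solution $s$ of $G_\nu(s,x)=1$, and define
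$$f(\xi):=\xi-\log T(e^\xi).$$

**Lemma 2** *Let Assumption 1 hold and $t\in[0,1)$. Then $S(t)$ is the set of fixed points of $T$, and it is nonempty. For all $\xi,\zeta\in\mathbb R^N$ there is $M\in\mathcal M(t)$ with $f(\xi)-f(\zeta)=M(\xi-\zeta)$.*

*Proof* The truncation never increases $\langle a,p^\nu(x)\rangle$, and it has no effect if $a_\nu x_\nu=\max_\mu a_\mu x_\mu$. By Lemma 1, every solution is therefore a fixed point.

Conversely, let $x=T(x)$. Then the maximum in (3) is at least $G_\nu(x_\nu,x)=1$. Given $a\in\mathcal A$, choose $\mu$ with $a_\mu x_\mu$ maximal. Then $\langle a,p^\nu(x)\rangle\le\langle a,p^\mu(x)\rangle\le G_\mu(x_\mu,x)=1$, and (3) follows.

The function $T_\nu$ does not depend on $x_\nu$. Let $x'$ arise from $x$ by multiplying $x_\mu$, $\mu\ne\nu$, by $\lambda\ge1$. Then $s':=T_\nu(x')\le s:=T_\nu(x)$. A maximizer $a$ in $G_\nu(s',x')=1$ gives a value of at most 1 at $(s,x)$. We subtract the two expressions and use $\min\{\lambda a_\mu x_\mu,a_\nu s'\}\le\lambda\min\{a_\mu x_\mu,a_\nu s\}$ to get
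$$0\le a_\nu(s'-s)+t(\lambda-1)a_\nu s.$$
Thus $s'\ge(1-t(\lambda-1))s$. Applying this $n$ times with the factor $\lambda^{1/n}$ and letting $n\to\infty$ yields $\lambda^{-t}s\le s'\le s$. Passing from $\zeta$ to $\xi$ one coordinate at a time now produces the matrix $M$. In particular $T$ is continuous, and Brouwer's theorem gives a fixed point. □

**Theorem 1** *Let Assumption 1 hold.*

(a) *For $t\in[0,1)$ with $t\le t_N$, QVI($t$) has exactly one solution $x(t)$, and $x(t)$ is continuous in $t$.*

(b) *Let $0\le t<t_N$, $\kappa:=1-t/t_N$ and $h:=\kappa/9$. From any positive starting point, the simultaneous iteration $x_\nu\leftarrow x_\nu^{1-h}T_\nu(x)^h$ multiplies the error $\|\log x-\log x(t)\|$ by at most $\sqrt{1-\kappa^2/9}$ in each step.*

*Proof* (a) Let $x\ne z$ be solutions for some $t<1$. Both are positive by (4). Put $I:=\{\nu\mid z_\nu>x_\nu\}$, $J:=\{\nu\mid z_\nu<x_\nu\}$ and
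$$\alpha:=\max\{1,\max_\nu z_\nu/x_\nu\},\qquad\beta:=\max\{1,\max_\nu x_\nu/z_\nu\}.$$
A maximizer $a$ in (3) for $x$ and $\nu$ satisfies $\langle a,p^\nu(z)-p^\nu(x)\rangle\le0$. Dividing by $a_\nu x_\nu$ and using (4), we obtain
$$\frac{z_\nu}{x_\nu}-1\le t\sum_{\mu\ne\nu}\frac{a_\mu x_\mu}{a_\nu x_\nu}\Big(1-\frac{z_\mu}{x_\mu}\Big)\le t|J|\Big(1-\frac1\beta\Big).$$
The roles of $x$ and $z$ can be exchanged, so
$$\alpha-1\le t|J|\frac{\beta-1}\beta,\qquad\beta-1\le t|I|\frac{\alpha-1}\alpha.$$
One of $\alpha,\beta$ exceeds 1, and hence both do. Multiplying the inequalities gives
$$1<\alpha\beta\le t^2|I||J|\le(t/t_N)^2.$$
Together with Lemma 2 this proves unique solvability for $t\le t_N$. The map $t\mapsto x(t)$ is bounded and has a closed graph by (3), so it is continuous.

(b) Let $M\in\mathcal M(t)$, and let $v^+,v^-$ be the positive and negative parts of $v\in\mathbb R^N$. Their supports are disjoint, so the Cauchy–Schwarz inequality gives
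$$v^\top Mv\ge\|v\|^2-2t\|v^+\|_1\|v^-\|_1\ge\|v\|^2-\frac{2t}{t_N}\|v^+\|\|v^-\|\ge\kappa\|v\|^2.$$
Moreover $\|M\|\le1+(N-1)t_N\le3$. Hence $\|v-hMv\|^2\le(1-\kappa^2/9)\|v\|^2$. In the variable $\xi=\log x$ the iteration reads $\xi\leftarrow\xi-hf(\xi)$, and Lemma 2 yields the assertion. □

All our lower bounds come from one construction. For each $\nu$ let $\mathcal C_\nu$ be a finite set of pairs $(w,b)\in[0,t)^N\times\mathbb R$ with $w_\nu=0$, and consider the system
$$u_\nu=\max\Big\{0,\max_{(w,b)\in\mathcal C_\nu}\big(b-\langle w,u\rangle\big)\Big\}\qquad\forall\nu.\tag{6}$$
Multiplying all constants $b$ by $\varepsilon>0$ multiplies the solution set by $\varepsilon$. We can therefore always arrange that
$$b<(1-t)(1-\|w\|_\infty/t)\qquad\text{for all pairs }(w,b).\tag{7}$$

**Lemma 3** *Let $t\in(0,1)$.*

(a) *If (7) holds, then the polyhedral game with*
$$C=\{y\in[0,1]^N\mid y_\nu+\langle w,y\rangle/t\le1+\langle w,\mathbf 1\rangle-b\ \ \forall\nu,\ \forall(w,b)\in\mathcal C_\nu\}$$
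*has $S(t)=\{\mathbf 1-u\mid u\text{ solves (6)}\}$.*

(b) *For every $M\in\mathcal M^\circ(t)$ there is a polyhedral game for which $S(t)$ contains a convex set of dimension $\dim\ker M$.*

*Proof* (a) Since $b<1$, the set $C=D$ satisfies Assumption 1(a), and all solutions of (6) lie in $[0,1]^N$. So do all elements of $S(t)$.

Let $x\in[0,1]^N$ and $\mu\ne\nu$. At the point $p^\mu(x)\le p^\mu(\mathbf 1)$, the left-hand side of a constraint from $\mathcal C_\nu$ is at most
$$1+\langle w,\mathbf 1\rangle-(1-t)(1-w_\mu/t).$$
By (7) the constraint holds strictly there, and so does $y_\nu\le1$. At $p^\nu(x)$ these constraints read $u_\nu\ge b-\langle w,u\rangle$ and $u_\nu\ge0$, where $u=\mathbf 1-x$. Condition (3) says that for each $\nu$ they all hold, and at least one holds with equality. This is (6).

(b) The system $u=\max\{0,\varepsilon M\mathbf 1-(M-\mathrm{Id})u\}$ has the form (6) and satisfies (7) for small $\varepsilon>0$. Every nonnegative $u\in\varepsilon\mathbf 1+\ker M$ solves it. □

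Beyond $t_N$, both uniqueness and the solution path itself can be lost.

**Theorem 2** *Let $N\ge3$ and $t_N<t^*<1$.*

(a) *There is a polyhedral game for which $S(t^*)$ contains a line segment.*

(b) *There is a polyhedral game for which no continuous map $t\mapsto x(t)\in S(t)$ exists on $[0,t^*]$.*

*Proof* Split the players into groups $I$ and $J$ of sizes $p=\lceil N/2\rceil$ and $q=\lfloor N/2\rfloor$.

(a) Let $M\in\mathcal M^\circ(t^*)$ have the off-diagonal entries $t_N=1/\sqrt{pq}$ between the groups and 0 within them. Its kernel contains the vector with entries $\sqrt q$ on $I$ and $-\sqrt p$ on $J$. Now apply Lemma 3(b).

(b) Fix $s\in(t_N,t^*)$. Since $s^2pq>1$ and $sp>1$, there are $\alpha\in(0,q)$ and $\beta\in(0,p)$ with $s\alpha<1<s^2\alpha\beta$. Write $\bar y_I,\bar y_J$ for the means of $y$ over the groups. For small $\eta>0$, let $C$ consist of the $y\in[0,1]^N$ with
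$$y_\nu+\alpha\bar y_J\le1+\alpha s\quad(\nu\in I),\qquad y_\nu+\beta\bar y_I\le1+\beta(s+\eta^2)\quad(\nu\in J).$$
Lemma 3(a) applies for all $t\in[s+\eta^2,s+\eta]$. It shows that for $x\in S(t)$ the vector $\mathbf 1-x$ has constant values $u$ on $I$ and $v$ on $J$, where
$$u=\max\{0,\alpha(t-s-tv)\},\qquad v=\max\{0,\beta(t-s-\eta^2-tu)\}.$$
At $t=s+\eta^2$ we have $v=0$ and $u>0$. Put $\rho(t):=1-\eta^2/(t-s)$. Whenever $u>0$,
$$\rho(t)(t-s)\le tu+v/\beta\le t\alpha(u/\alpha+tv)=t\alpha(t-s).$$
For small $\eta$ this fails at $t=s+\eta$, so $u=0$ there.

Along a continuous path, let $t'$ be the first parameter in our interval with $u=0$. Then $v>0$ at $t'$, so $u$ and $v$ are both positive shortly before $t'$. There, elimination of $v$ gives
$$(t-s)(t\beta\rho(t)-1)=(t^2\beta-1/\alpha)u>0.$$
Hence $t\beta\rho(t)$ tends to 1 from above as $t\uparrow t'$. This is impossible for an increasing function. □

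*Example 2* Fix any $t\in(0,1)$. In each of the following problems one structural assumption is dropped, and $S(t)$ contains a segment.

(a) *Coupled costs.* Let $\varepsilon\in(0,1)$, $R=1/(\varepsilon t)$ and $C=\{y\in\mathbb R^2_+\mid y_1+y_2/R\le1\}$. Take the strongly monotone map $F(x)=(x_1+\varepsilon x_2-1/t,\ x_2-R)$. The points $x=(s,R(1-ts))$ with $0\le s\le1/(1+t)$ are feasible. They are solutions because $F_1=0$, $F_2\le0$ and $x_2$ is at its upper bound.

(b) *A set that is not down-closed.* Let $F(x)=x-\mathbf 1$ and
$$C=\{y\in[0,1]^3\mid y_1-y_2/t+y_3/2\le t/2,\ \ y_2-y_1/t+y_3/2\le t/2\}.$$
The points $(s,s,1)$ with $1/2\le s\le1$ are feasible, each variable is at its upper bound, and $F\le0$.

(c) *Two variables per player.* Let two players control $(x_1,x_2)$ and $(x_3,x_4)$, and let $F(x)=x-2\cdot\mathbf 1$. Define $C\subseteq\mathbb R^4_+$ by
$$\begin{pmatrix}B&\mathrm{Id}\\ \mathrm{Id}&B\end{pmatrix}y\le(2+t)\mathbf 1,\qquad B=\begin{pmatrix}1+t/2&1-t/2\\1-t/2&1+t/2\end{pmatrix}.$$
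For small $|s|$, the point $(1+s,1-s,1-s,1+s)$ is a KKT point. Each player's own two rows are active with multipliers $1/2\pm s/t$, and the other two rows are inactive for her.

## 3 Dimension of the Solution Set

We now ask how large $S(t)$ can become, measured by the Hausdorff dimension $\dim_H$. Define
$$\Delta(N,t):=\max\{\dim\ker M\mid M\in\mathcal M^\circ(t)\}.$$

**Theorem 3** *Let $t\in(0,1)$. Under Assumption 1 we have $\dim_HS(t)\le\Delta(N,t)$, and equality holds for some polyhedral game.*

*Proof* By Lemma 3(b) it suffices to prove the inequality. For each $x\in S(t)$ and each $\nu$, choose a maximizer $a^\nu$ in (3) and put
$$\rho_{\nu\mu}:=\frac{a^\nu_\mu x_\mu}{a^\nu_\nu x_\nu}\in[0,1],\qquad\mathcal J(x):=\{(\nu,\mu)\mid\rho_{\nu\mu}=1\}.$$
Let $L_x:\mathbb R^N\to\mathbb R^{\mathcal J(x)}$ be the linear map with components $v\mapsto\langle a^\nu,p^\mu(v)\rangle$. By (2) we have $L_xx=\mathbf 1$, and hence
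$$L_x(z-x)\le0\qquad\forall z\in S(t).\tag{8}$$

We first bound the kernel of $L_x$. If $L_xv=0$, then the numbers $u_\mu:=v_\mu/x_\mu$ satisfy
$$t\sum_i\rho_{\nu i}u_i+(1-t)u_\mu=0\qquad\forall(\nu,\mu)\in\mathcal J(x).$$
As $(\nu,\nu)\in\mathcal J(x)$, it follows that $u_\mu=u_\nu$ for all these pairs. Let $j_\nu$ be the number of $\mu\ne\nu$ with $\rho_{\nu\mu}=1$. Then
$$u_\nu+\sum_{\mu:\,\rho_{\nu\mu}<1}\frac{t\rho_{\nu\mu}}{1+j_\nu t}\,u_\mu=0\qquad\forall\nu.$$
The matrix of this system belongs to $\mathcal M^\circ(t)$, so $\dim\ker L_x\le\Delta(N,t)$.

There are finitely many possible sets $\mathcal J(x)$, so we may restrict ourselves to the solutions with $\mathcal J(x)=\mathcal J$ for one fixed $\mathcal J$. For each of the corresponding maps $L$, let $\Pi_L$ be the orthogonal projection onto $\ker L$, and choose $c_L>0$ with
$$\|Lv\|_\infty+\|\Pi_Lv\|\ge2c_L\|v\|\qquad\forall v.$$
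Let $U_L$ be the open set of linear maps $L'$ with $\max_{\|v\|=1}\|(L'-L)v\|_\infty<c_L$. By Lindelöf's theorem, countably many of these sets cover all maps under consideration.

Suppose that $L_x,L_z\in U_L$. By (8) we have $L_x(z-x)\le0\le L_z(z-x)$. Thus $\|L(z-x)\|_\infty\le c_L\|z-x\|$, and so
$$\|\Pi_L(z-x)\|\ge c_L\|z-x\|.$$
Hence the set of solutions with $L_x\in U_L$ is a Lipschitz image of a subset of $\ker L$. A countable union of such sets has Hausdorff dimension at most $\Delta(N,t)$. □

To evaluate $\Delta$ we use two known facts. Put
$$\tau_k:=\frac{2k(k+1)}{2+(k-1)\sqrt{k+2}},$$
so that $\tau_1=2$, $\tau_2=3$, $\tau_3=3(\sqrt5-1)$, $\tau_7=28/5$ and $\tau_{23}=69/7$.

First, every orthogonal projection $\Pi\in\mathbb R^{N\times N}$ of rank $k\ge1$ satisfies
$$\sum_{\nu,\mu}|\Pi_{\nu\mu}|\le2kN/\tau_k.\tag{9}$$
This is [4, Theorem 2.1], which builds on [3]; see also [18, Theorem 4.1].

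Second, unit vectors $z_1,\dots,z_n\in\mathbb R^k$ form an *equiangular tight frame* if $\sum_iz_iz_i^\top=(n/k)\mathrm{Id}$ and $|\langle z_i,z_j\rangle|=\gamma$ for all $i\ne j$. By [12, 19], such frames exist with

- $n=k(k+1)/2$ and $\gamma=1/\sqrt{k+2}$, for $k\in\{1,2,3,7,23\}$;
- $n=q^3+1$, $k=q^2-q+1$ and $\gamma=1/q$, for every odd prime power $q$.

The trace estimate and the construction in the next proof are adapted from their counterparts for graph eigenvalues; see [18, Theorem 2.3 and Section 5.1] and the work of Nikiforov and Linz discussed there.

**Theorem 4** *Let $t\in(0,1)$ and $k\ge1$.*

(a) *If $\Delta(N,t)\ge k$, then $Nt>\tau_k$.*

(b) *Let $k\in\{1,2,3,7,23\}$. The converse of (a) holds if $k(k+1)$ divides $N$. Further, for fixed $\tau>\tau_k$ we have $\Delta(N,\tau/N)\ge k$ for all large $N$.*

(c) *We have $\Delta(N,t)<(Nt)^2/4$, and*
$$\lim_{\tau\to\infty}\ \liminf_{N\to\infty}\ \frac{\Delta(N,\tau/N)}{\tau^2}=\frac14.$$

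(d) *If $t>\cos\frac{\pi}{2(N-1)}$, then $\Delta(N,t)=N-2$.*

*Proof* Suppose $\Delta(N,t)\ge k$. Then there are $s<t$, a matrix $M\in\mathcal M(s)$ and an orthogonal projection $\Pi$ of rank $k$ with $M\Pi=0$. Since $\mathbf 1^\top\Pi\mathbf 1\ge0$,
$$0=\operatorname{tr}(M\Pi)\ge k-\frac s2\sum_{\nu,\mu}\big(|\Pi_{\nu\mu}|-\Pi_{\nu\mu}\big)\ge k-\frac s2\sum_{\nu,\mu}|\Pi_{\nu\mu}|.$$
Now (9) gives (a). The Cauchy–Schwarz bound $\sum_{\nu,\mu}|\Pi_{\nu\mu}|\le N\sqrt k$ gives the inequality in (c).

For the lower bounds, take an equiangular tight frame. It satisfies
$$\sum_j\operatorname{sgn}\langle z_i,z_j\rangle\,z_j=\theta z_i,\qquad\theta:=1+\frac{n-k}{k\gamma}.$$
Let $m:=\lfloor N/(2n)\rfloor\ge1$. Assign each of the $2n$ vectors $\pm z_i$ to $m$ players and the zero vector to the remaining ones, and call the vector of player $\nu$ by $\zeta_\nu$. Define $M$ with unit diagonal by $M_{\nu\mu}=1/(m\theta)$ if $\langle\zeta_\nu,\zeta_\mu\rangle<0$, with all other off-diagonal entries zero. Then $\sum_\mu M_{\nu\mu}\zeta_\mu=0$ for all $\nu$. As the vectors $\zeta_\mu$ span $\mathbb R^k$, we get $\dim\ker M\ge k$. Hence $\Delta(N,t)\ge k$ whenever $t>1/(m\theta)$.

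The first family of frames has $2n/\theta=\tau_k$, which proves (b). The second has $2n/\theta=2(q^3+1)/(q^2+1)<2q$. Thus $\Delta(N,\tau/N)\ge q^2-q+1$ for $q\le\tau/2$ and large $N$. The largest prime $q\le\tau/2$ satisfies $q/\tau\to1/2$, which completes (c).

For (d), take the Gram matrix of the planar unit vectors with angles $j\pi/(2(N-1))$, $j=0,\dots,N-1$. It has rank 2 and lies in $\mathcal M^\circ(t)$. A smaller rank is impossible, since all principal minors of order 2 are positive. □

So the dimension is bounded in terms of $Nt$ alone, however many players and constraints there are. Close to $t=1$, on the other hand, it can be only one less than the dimension of $S(1)$ in Example 1.

## 4 Computational Complexity

For $t=\tau/N$ with fixed $\tau<2$, Theorem 1(b) gives linear convergence at a rate independent of $N$, $C$ and $F$. We now show that hard problems appear directly beyond $\tau_1=2$ and $\tau_2=3$.

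**Theorem 5** *Fix a rational number $\tau$, and consider QVI($\tau/N$) for polyhedral games with $N>\tau$ players, given by rational inequalities.*

(a) *If $\tau>2$, it is coNP-hard to decide whether the solution is unique.*

(b) *If $\tau>3$, it is PPAD-hard to compute an exact solution.*

*Proof* By a *circuit* with $r$ inputs we mean a list of functions $\phi_1,\dots,\phi_L$ on $\mathbb R^r$, where $\phi_i(y)=-y_i$ for $i\le r$ and each later $\phi_l$ is the maximum of two rational affine functions of its predecessors. Circuits can thus form rational constants and multiples, sums, maxima and minima.

Let $r<\tau$, and let the components of $H:\mathbb R^r\to\mathbb R^r$ be members of a circuit. We encode the variational inequality for $H$ on the unit simplex $\Sigma\subseteq\mathbb R^r$ as a game. Subtracting $\min_jH_j$ from all components does not change its solutions. So we assume $\min_jH_j\equiv0$, and the problem becomes
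$$y\in\Sigma,\qquad y_iH_i(y)=0\quad\forall i.\tag{10}$$

Let $m$ be the least integer greater than $\max\{\tau,2L/(\tau-r)\}$. We use $r$ groups of $m$ players, and two further players $l^+,l^-$ for each $l\le L$. Then $N=rm+2L$, and $t=\tau/N$ satisfies $1/m<t<1$. Let $\Lambda\ge1$ be an integer of polynomial bit length that bounds the absolute values of all coefficients and of all $\phi_l$ on $[0,2]^r$. Put $\sigma:=t/(2\Lambda)$, and let $y_i$ denote the mean of $u$ over group $i$. Consider the equations
$$\begin{aligned}
u_\nu&=\max\Big\{0,\,1-\sum_{j\ne i}y_j-\sigma(u_{l^+}-1)\Big\}&&(\nu\text{ in group }i,\ H_i=\phi_l),\\
u_{l^+}&=\max\{0,\,1+\sigma^{2l}\tilde\phi_l\},\\
u_{l^-}&=\max\{0,\,1-\sigma(u_{l^+}-1)\}.
\end{aligned}$$
Here $\tilde\phi_l=-y_l$ for $l\le r$. For $l>r$ we obtain $\tilde\phi_l$ from the formula for $\phi_l$ by a substitution in each of its two affine functions. A predecessor $\phi_j$ is replaced by $(1-u_{j^-})/\sigma^{2j+1}$ if its coefficient is positive, and by $(u_{j^+}-1)/\sigma^{2j}$ otherwise.

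On the right-hand sides, all variables now have nonpositive coefficients of modulus at most $\max\{1/m,\sigma\Lambda\}<t$, and no variable occurs in its own equation. The system therefore has the form (6).

Every solution is nonnegative and constant on the groups, and the first equation gives $y\in[0,2]^r$. By induction on $l$, the other two equations are then equivalent to
$$u_{l^+}=1+\sigma^{2l}\phi_l(y),\qquad u_{l^-}=1-\sigma^{2l+1}\phi_l(y).$$
With certain constants $c_i>0$, the first equation becomes
$$\min\Big\{y_i,\ \sum_jy_j-1+c_iH_i(y)\Big\}=0\qquad\forall i.$$
An index with $H_i(y)=0$ shows $\sum_jy_j\ge1$. An index with $y_i>0$ then shows $\sum_jy_j\le1$. Hence this condition is equivalent to (10). After scaling, Lemma 3(a) yields in polynomial time a polyhedral game whose solutions correspond bijectively to those of (10), and $y$ is an explicit affine function of $x$.

(a) Let $r=2$, and take a Boolean formula in conjunctive normal form with $n$ variables. Define
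$$s_1=y_1,\qquad s_{i+1}=3\min\{s_i,1-s_i\},\qquad z_i=\min\{1,\max\{0,3s_i-1\}\}.$$
The recursion maps both $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. So every $z\in\{0,1\}^n$ occurs on a nondegenerate interval of values $y_1\in[0,1]$.

Give the literals the values $z_i$ and $1-z_i$. Let $\chi(y_1)\ge0$ be the sum over all clauses of one minus the largest literal value. At a zero of $\chi$, rounding $z$ gives a satisfying assignment. Conversely, a satisfying assignment gives an interval of zeros. For $H=(\chi,0)$, the solutions of (10) are the $y\in\Sigma$ with $y_1=0$ or $\chi(y_1)=0$. The solution is thus unique if and only if the formula is unsatisfiable.

(b) By [13, Theorem 14], it is PPAD-hard to find a fixed point of a map $\Gamma:[0,1]^2\to[0,1]^2$ given by a circuit. Let $r=3$ and define $R:\Sigma\to\Sigma$ by
$$(R_1,R_2)(y)=\tfrac12\Gamma(\min\{1,2y_1\},\min\{1,2y_2\}),\qquad R_3=1-R_1-R_2.$$
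Take $H(y)=y-R(y)$. Testing the variational inequality with $R(y)$ shows that each solution satisfies $y=R(y)$. Then $(2y_1,2y_2)$ is a fixed point of $\Gamma$. □

## 5 Bargaining Problems

Let $N$ players bargain over a set $D$ of payoff vectors that satisfies Assumption 1(a). In each round a uniformly drawn player proposes a point of $D$. It is implemented if everybody accepts. Otherwise a new round begins, and payoffs are discounted by $\delta\in(0,1)$. Perpetual disagreement yields zero.

In a stationary no-delay equilibrium with expected payoffs $v$, the proposer offers the others their continuation values and keeps as much as possible; cf. [2, 10]. We identify such equilibria with the solutions $v$ of
$$q^\nu_{-\nu}=\delta v_{-\nu},\qquad q^\nu_\nu=\max\{s\mid(s,\delta v_{-\nu})\in D\},\qquad v=\frac1N\sum_\nu q^\nu.\tag{11}$$

**Corollary 1** *Let $\delta\in(0,1)$. System (11) has a unique solution for every $D$ satisfying Assumption 1(a) if and only if*
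$$\delta\le\delta_N:=\frac N{N-1+\sqrt{\lfloor N^2/4\rfloor}}.$$
*This holds for all $N$ if and only if $\delta\le2/3$. For every $N$ and every such $D$, the solution set has Hausdorff dimension less than $\delta^2/(4(1-\delta)^2)$, and at most 1 if $\delta\le3/4$.*

*Proof* Put
$$x:=(N-(N-1)\delta)\,v,\qquad t:=\frac{\delta}{N-(N-1)\delta}\in(0,1).$$
Then $tx=\delta v$, and the last equation in (11) says that $q^\nu_\nu=x_\nu$ for all $\nu$. So (11) is equivalent to (5). Every admissible $D$ arises from a game, by taking $C=D$ and large demands.

The inequality $t\le t_N$ is equivalent to $\delta\le\delta_N$, so the first assertion follows from Theorems 1 and 2. The second holds because $\delta_N>2/3$ and $\delta_N\to2/3$. Finally, $Nt<\delta/(1-\delta)$, and Theorems 3 and 4 give the bounds on the dimension. □

For instance, $\delta_3\approx0.879$ and $\delta_4=4/5$. The correspondence is also useful in the other direction. Under the smoothness assumptions of [2, 10], the solutions of (11) tend to the Nash bargaining solution as $\delta\to1$. In that case the equilibrium selected by the continuation approach is the maximizer of $\prod_\nu x_\nu$ over $D$.

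## 6 Conclusion

For games with one variable per player, separable costs and a down-closed convex shared constraint, the continuation approach produces a unique continuous solution path up to $t_N\approx2/N$. Beyond this value the path can break, and continua of solutions can appear. Their largest dimension is the largest nullity in $\mathcal M^\circ(t)$, and the first thresholds for $Nt$ are, for large $N$, the numbers $2$, $3$ and $3(\sqrt5-1)$. Any guarantee of uniqueness on the whole interval $[0,1)$ for three or more players must therefore use further properties of the game.

We have not determined the complexity of computing an exact solution for $t=\tau/N$ with $2<\tau\le3$. In this range uniqueness can fail, but the solution set has dimension at most one.
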